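# Tied Minimizers Can Erase the Gain from Many Sources: Minimax Rates, up to Logarithms, for Out-of-distribution Generalization with a Shared Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

We study out-of-distribution (OOD) binary classification from $K$ source domains that share an optimal classifier with an unseen target. We use the relaxed Bernstein condition of Zou, Gong and Liu (2026), under which each source may also have other risk minimizers. For linear classifiers in dimension $d\ge3$ and a fixed, sufficiently large Bernstein constant, we determine the minimax target excess risk up to one logarithmic factor. The result covers every $K$, all sample sizes, noise exponents and diameters of the minimizer sets, and every continuous, monotone, concave bound on the target excess risk in terms of the source excess risks.

Ties change the answer. With $n\ge d$ examples per source, and noise and transfer exponents equal to one, unique minimizers give the known rate $d/(Kn)$. Allowing ties gives $\min\{d/n,\sqrt{d/(Kn)}\}$, so in the worst case $n/d$ sources are no better than one. The same formula holds, up to logarithms and class-dependent constants, for every VC class of infinite Littlestone dimension when the Bernstein constant is a large multiple of $\ln^3(2K)$. A single learner that knows no distributional parameter attains the rate when $K\le d$. For equally informative sources, we also determine when empirical risk minimization (ERM) on the pooled data attains it.

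## 1. Introduction

### 1.1. Background

An OOD learner receives labeled samples from distributions $P_1,\dots,P_K$ and is evaluated on a distribution $Q$ from which it has no data. Two beliefs guide work on this problem: that more domains should help, and that knowing each example's domain should allow improvements over pooled ERM. The experiments in DomainBed (Gulrajani & Lopez-Paz, 2021) put the second belief in doubt.

Two minimax theories treat the case in which all domains share an optimal classifier. Hanneke & Kpotufe (2022) assume the Bernstein class condition, whose fast-rate cases force each source to have an essentially unique minimizer. Their rates improve with the combined size of the relevant samples.

Zou, Gong & Liu (2026) relax this condition so that a source may have several minimizers. This is natural for OOD generalization, where one domain often cannot distinguish an invariant predictor from a spurious one. Their lower bound is the rate of the best single source, and they show that ERM attains it when, among other conditions, the source samples have a common empirical minimizer. However, the constant in their lower-bound proof is of order $1/K$, so the bound does not settle whether more sources help.

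> **Questions**
> 1. When the sources may have tied minimizers, how does the optimal target excess risk depend on their number?
> 2. When does pooled ERM attain this rate, and what attains it otherwise?

### 1.2. Overview of the Main Results

Let $\mathcal H$ have VC dimension $d$. Source $i$ provides $n_i$ examples and has noise exponent $\beta_i$. Any two of its minimizers disagree with probability at most $\Delta_i$. Thus $\Delta_i=0$ is the classical condition, and $\Delta_i=1$ is that of Zou et al. The target excess risk is bounded by a *transfer function* $\Psi$ of the $K$ source excess risks. Define

$$
\Phi(a)=\max\Big\{\Psi(\varepsilon):\ \varepsilon\in[0,1]^K,\ \ \max_{i} n_i\varepsilon_i^{2-\beta_i}\le a,\ \ \sum_{i=1}^K\frac{n_i\varepsilon_i^2}{\varepsilon_i^{\beta_i}+\Delta_i}\le a\Big\}.\tag{1}
$$

**Theorem 1.1** (Informal Version of Theorems 4.2 and 5.2). *Suppose that all domains share a minimizer, $\Psi$ is concave, and the Bernstein constant is fixed and at least $300$. For linear classifiers in dimension $d\ge3$, the minimax target excess risk is $\Phi(d)$ up to a factor $O(\ln(2\sum_in_i))$. The upper bound holds for every class of VC dimension $d$.*

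The first constraint in (1) describes what each source can detect alone. The second describes what the sources can detect together. Ties weaken only the second.

Suppose that all sources have the same parameters $n\ge d$, $\beta$, $\Delta$ and the same transfer exponent $\rho\in[1,\infty)$. Put

$$
\varepsilon_{\rm one}=\Big(\frac dn\Big)^{\frac1{2-\beta}},\qquad
\varepsilon_{\rm pool}=\max\Big\{\Big(\frac d{Kn}\Big)^{\frac1{2-\beta}},\sqrt{\frac{\Delta d}{Kn}}\Big\}.\tag{2}
$$

**Theorem 1.2** (Informal Version of Theorem 5.6). *In this case, under the assumptions of Theorem 1.1 and for $K\ge2$, the minimax rate for linear classifiers is $\min\{\varepsilon_{\rm one},\varepsilon_{\rm pool}\}^{1/\rho}$. The minimax rate of learners that ignore domain labels is $\varepsilon_{\rm pool}^{1/\rho}$, and pooled ERM attains it. Both statements hold up to a logarithmic factor.*

Our **contributions** are the following.

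- We prove a lower bound for linear classifiers whose constant does not depend on $K$ (Theorem 4.2). It shows that ties can remove the gain from pooling even when every parameter is known.
- We extend it to every VC class of infinite Littlestone dimension, with class-dependent constants, a loss of $\ln^3(2K)$, and a Bernstein constant of that order (Theorem 4.3).
- We match these bounds by a pairwise comparison rule (Theorem 5.2). For $K\le d$, one version of the rule does so for all parameters and transfer functions at once (Theorem 5.4).
- For equally informative sources, we locate the threshold $\Delta\approx K(d/n)^{\beta/(2-\beta)}$ above which domain labels improve the rate (Theorem 5.6).

§2 reviews related works and §3 fixes the setup. §4 and §5 present the lower and upper bounds. Full proofs are in Sections A and B.

## 2. Related Works

### 2.1. OOD Generalization

A shared optimal predictor is the premise of invariant risk minimization (Arjovsky et al., 2019). D'Amour et al. (2022) document predictors that tie on a training distribution and behave differently elsewhere. Our model extends the shared-minimizer case of Zou et al. (2026), which they call RCS. We make no assumption on empirical minimizers.

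Hanashiro et al. (2026) and Sun et al. (2026) find obstacles to fast rates in multi-distribution and multi-group learning. Their learners must succeed on every distribution or group. Our lower bound applies even when success on any one source would suffice, a case in which unique minimizers give the full gain from pooling.

### 2.2. Transfer Exponent and Multiple Minimizers

Transfer exponents were introduced by Hanneke & Kpotufe (2019). The closest result to ours is the minimax theorem of Hanneke & Kpotufe (2022), which treats $\Delta_i=0$ and a common $\beta$. They show that pooling is nearly optimal for $\beta=1$ and that adaptation to unknown exponents can fail for $\beta<1$. Hanneke & Xu (2026) strengthen the latter result. Those impossibility theorems concern unknown parameters, while ours hold with known parameters. Our transfer function is a multi-source analogue of the weak modulus of Hanneke & Kpotufe (2024).

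For one distribution, Koltchinskii (2006) obtains fast rates in terms of the distance to the set of minimizers. Mehta & Williamson (2014) discuss the link between multiple minimizers and slow rates. In our setting every source separately has a fast rate, and the question is whether these rates combine.

## 3. Preliminaries

**Notations.** Write $[K]=\{1,\dots,K\}$. The letter $c$ denotes positive absolute constants, which may differ between occurrences. We set $0^0=1$, and a summand of (1) with $\varepsilon_i=0$ is zero. We use the standard bound $\mathrm{TV}\le\frac12\sqrt{\chi^2}$ and the usual measurability conventions.

**Setups.** Let $\mathcal H\subseteq\{-1,+1\}^{\mathcal X}$ have VC dimension $1\le d<\infty$. For a distribution $P$ and a classifier $f$, put $R_P(f)=P(f(X)\ne Y)$ and $\mathcal E_P(f)=R_P(f)-\inf_{h\in\mathcal H}R_P(h)$. Let $\mathcal H_P$ be the set of minimizers of $R_P$ in $\mathcal H$.

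The learner receives independent i.i.d. samples of sizes $n_i\ge1$ from the $P_i$, with empirical distributions $\hat P_i$. Put $N=\sum_in_i$ and $\varepsilon(h)=(\mathcal E_{P_1}(h),\dots,\mathcal E_{P_K}(h))$. *Linear classifiers* are the maps $x\mapsto\operatorname{sign}\langle\theta,x\rangle$ on $\mathbb R^d$, with $\operatorname{sign}0=+1$.

**Definition 3.1** (Relaxed Bernstein Class Condition, Zou et al., 2026). $P$ satisfies the *RBCC* with parameters $(\beta,C)$ if
$$\inf_{h'\in\mathcal H_P}P(h\ne h')\le C\,\mathcal E_P(h)^\beta\quad\text{for all }h\in\mathcal H.$$

**Definition 3.2** (Tie Diameter). The *tie diameter* of $P$ is $\sup_{h,h'\in\mathcal H_P}P(h\ne h')$.

**Definition 3.3** (Transfer Function). A *transfer function* is a continuous, coordinatewise nondecreasing map $\Psi:[0,1]^K\to[0,1]$ such that $\Psi(\theta\varepsilon)\ge\theta\Psi(\varepsilon)$ for all $\theta\in[0,1]$.

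Concavity implies the last condition. Transfer exponents $\rho_i\ge1$ with constant $C$ correspond to the concave function
$$\Psi(\varepsilon)=\min\{1,\ C\min_i\varepsilon_i^{1/\rho_i}\}.\tag{3}$$
A mixture target corresponds to $\sum_iw_i\varepsilon_i$. The function $(\sum_iw_i\varepsilon_i)^{1/\rho}$ allows sources that are informative only jointly.

We use the following theorem of Shelah and Hodges, stated in Alon et al. (2019). If $\mathcal H$ has infinite Littlestone dimension, then for every $T$ there are points $x_1,\dots,x_T$ on which $\mathcal H$ realizes all *threshold patterns* $(+)^k(-)^{T-k}$, $0\le k\le T$. Thresholds, decision trees on real inputs, and standard neural network classes have infinite Littlestone dimension.

## 4. Lower Bounds

**Definition 4.1** ($\mathcal M$ Class). Fix $\beta_i,\Delta_i\in[0,1]$, $C\ge1$ and a transfer function $\Psi$. The class $\mathcal M$ consists of the tuples $(P_1,\dots,P_K,Q)$ such that:

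- some $h^*\in\mathcal H$ minimizes the risk of every $P_i$ and of $Q$;
- $P_i$ satisfies the RBCC with parameters $(\beta_i,C)$ and has tie diameter at most $\Delta_i$;
- $\mathcal E_Q(h)\le\Psi(\varepsilon(h))$ for all $h\in\mathcal H$.

Let $\mathfrak R=\inf_{\hat h}\sup_{\mathcal M}\mathbb E\,\mathcal E_Q(\hat h)$. The infimum includes randomized and improper learners that know all parameters of $\mathcal M$.

Write $I(\varepsilon)$ for the sum in (1) and $F(a)$ for the feasible set. If $\varepsilon\in F(a)$ and $0<\theta\le1$, then $\theta\varepsilon\in F(\theta a)$. Hence $\Phi$ is nondecreasing and
$$\Phi(\theta a)\ge\theta\,\Phi(a).\tag{4}$$

**Theorem 4.2** (Lower Bound for Linear Classifiers). *Let $\mathcal H$ be the linear classifiers in dimension $d\ge3$, and let $C\ge300$. For all $K$, $n_i$, $\beta_i$, $\Delta_i$ and every transfer function,*
$$\mathfrak R\ge c\,\Phi(d).$$

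**Theorem 4.3** (Lower Bound for General Classes). *Let $\mathcal H$ have finite VC dimension $d$ and infinite Littlestone dimension. There are $c_{\mathcal H},C_{\mathcal H}>0$, depending only on $\mathcal H$, such that for all $K$, $n_i$, $\beta_i$, $\Delta_i$, every transfer function and every $C\ge C_{\mathcal H}\ln^3(2K)$,*
$$\mathfrak R\ge c_{\mathcal H}\,\Phi(d)/\ln^3(2K).$$

*Remark 4.4* (Shattering Is Not Enough). Some condition beyond VC dimension is necessary. Let $\mathcal H$ contain all labelings of $d$ points, and consider equally informative sources with (3) and finite $\rho$. Let $U$ be the set of points at which changing $h^*$ increases the target risk. By (3), every source minimizer agrees with $h^*$ on $U$.

ERM acts separately on each point. It therefore has the same target risk as an ERM over $\{h:h=h^*\text{ off }U\}$, and for that class the RBCC holds with $\Delta=0$. So ties are harmless here, and the usual constructions on a shattered set cannot give Theorem 4.2.

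*Proof Sketch of Theorems 4.2 and 4.3.* The learner must decide which of two candidates is the shared minimizer. In source $i$ their risks differ by about $\varepsilon_i$, and they disagree on mass about $\varepsilon_i^{\beta_i}+\Delta_i$. Comparing them directly gives the sum in (1).

The RBCC requires the wrong candidate to be close to some minimizer. When $\Delta_i$ is large, we plant such a minimizer near it, independently in each source. A source with enough data finds its planted minimizer and rejects the wrong candidate. This gives the first constraint in (1). Below that threshold, the evidence in different sources concerns different planted minimizers, and we show that it accumulates no faster than the direct comparison. $\square$

## 5. Upper Bounds

For weights $\lambda\in[0,\frac12]^K$, define the evidence that $h'$ is better than $h$ by
$$
W_\lambda(h,h')=\sum_{i=1}^Kn_i\Big[\lambda_i\big(R_{\hat P_i}(h)-R_{\hat P_i}(h')\big)-3\lambda_i^2\hat P_i(h\ne h')\Big].
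$$

> **Algorithm 1** The Pairwise Comparison Algorithm
>
> **Input:** $\mathcal H$, the source samples, and a finite set $\Lambda\subset[0,\frac12]^K$.
>
> **Output:** any $\hat h\in\arg\min_{h\in\mathcal H}\ \max_{h'\in\mathcal H,\,\lambda\in\Lambda}W_\lambda(h,h')$.

The rival $h'$ may depend on $\lambda$. Each source can thus challenge $h$ with its own nearest minimizer, while the sources together challenge it with $h^*$.

**Lemma 5.1** (Guarantee for Algorithm 1). *Suppose the sources share a minimizer. Let $\delta\in(0,1)$ and $A\ge2d\ln(2N+1)+\ln(4|\Lambda|/\delta)$. With probability at least $1-\delta$, for all $h'\in\mathcal H$ and $\lambda\in\Lambda$,*
$$\sum_in_i\Big[\lambda_i\big(R_{P_i}(\hat h)-R_{P_i}(h')\big)-8\lambda_i^2P_i(\hat h\ne h')\Big]\le10A.$$

Put $L=\lceil\log_2(2N)\rceil$ and $D=\{0,2^{-1},\dots,2^{-L}\}$. Let $\Lambda_1$ consist of the vectors in $D^K$ with at most one nonzero coordinate.

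### 5.1. The Case of Knowing Distributional Parameters

**Theorem 5.2** (Upper Bound for Every $K$). *Let $\mathcal H$ have VC dimension $d$ and let $\Psi$ be concave. There is a vector $\lambda^*$, depending only on $d$, the sample sizes and the parameters of $\mathcal M$, such that Algorithm 1 with $\Lambda=\Lambda_1\cup\{\lambda^*\}$ satisfies*
$$\sup_{\mathcal M}\mathbb E\,\mathcal E_Q(\hat h)\le c\,C\ln(2N)\,\Phi(d).$$

*Remark 5.3* (The Model of Zou et al.). Take $\Delta_i=1$ and the function (3) with $\rho_i\in[1,\infty)$. The set $F(d)$ is closed under decreasing coordinates, so it suffices to test vectors of the form $(x^{\rho_i})_i$. Up to a factor $O(C)$, this gives
$$
\Phi(d)\asymp\min\Big\{1,\ \min_i\Big(\frac d{n_i}\Big)^{\frac1{(2-\beta_i)\rho_i}},\ \eta\Big\},\qquad\text{where }\sum_in_i\eta^{2\rho_i}=d.
$$
The middle term is the rate of Zou et al. The term $\eta$ is the pooled rate with no noise assumption. For the classes in Section 4, there is no intermediate regime, up to logarithms.

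### 5.2. The Case of Not Knowing Distributional Parameters

**Theorem 5.4** (One Learner for All Parameters). *Let $\mathcal H$ have VC dimension $d$. For every choice of parameters and every transfer function, Algorithm 1 with $\Lambda=D^K$ satisfies*
$$\sup_{\mathcal M}\mathbb E\,\mathcal E_Q(\hat h)\le c\,C\,(1+K/d)\ln(2N)\,\Phi(d).$$

*Remark 5.5* (Why All Pairs Are Compared). Algorithm 4 of Zou et al. compares $h$ only with one empirical minimizer of each constraining source. This is insufficient under ties. Let $\mathcal H=\{\pm1\}^{\{x_0,x_1\}}$ and $P_1=P_2=Q$. Give $x_1$ mass $n^{-1/2}$ and label $+1$, and give $x_0$ a fair random label. All exponents equal one. Take $n_1=1$ and $n_2=n$.

With probability tending to one, the empirical minimizer of source 2 has the form $(s,+)$, and $(-s,-)$ passes its constraint. Indeed, the empirical gap is $O_P(n^{-1/2})$ and the tolerance is of order $\sqrt{\ln n/n}$. With probability tending to $1/2$, the example from source 1 is $(x_0,-s)$. The algorithm may then output $(-s,-)$, whose excess risk is $n^{-1/2}$. So the $O(\ln n/n)$ bound in their Theorem 5.9 does not hold under the RBCC alone. Theorem 5.4 restores that rate.

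### 5.3. When Is ERM Optimal?

Call a learner *domain-blind* if it depends on the data only through the pooled multiset of examples.

**Theorem 5.6** (Error Bounds for ERM and Domain-blind Learners). *Let $K\ge2$, $n_i=n\ge d$, $\beta_i=\beta$ and $\Delta_i=\Delta$. Let $\Psi$ be concave and symmetric, and put $\psi(x)=\Psi(x,\dots,x)$. With the notation (2):*

*(a) $\psi(\min\{\varepsilon_{\rm one},\varepsilon_{\rm pool}\})\le\Phi(d)\le2\psi(\min\{\varepsilon_{\rm one},\varepsilon_{\rm pool}\})$.*

*(b) For every class of VC dimension $d$, pooled ERM has expected target excess risk at most $c\,C\ln(2N)\,\psi(\varepsilon_{\rm pool})$ throughout $\mathcal M$.*

*(c) For linear classifiers with $d\ge3$ and $C\ge300$, every domain-blind learner satisfies $\sup_{\mathcal M}\mathbb E\,\mathcal E_Q(\hat h)\ge c\,\psi(\varepsilon_{\rm pool})$. The same holds for every VC class of infinite Littlestone dimension, with $c$ and $300$ replaced by constants depending only on $\mathcal H$.*

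*Remark 5.7* (The Threshold). Suppose $\psi(x)\asymp x^{1/\rho}$. In the setting of Theorem 4.2 with $C$ fixed, the worst-case risk of ERM exceeds $\mathfrak R$ by the factor
$$\max\Big\{1,\ \frac{\Delta}{K(d/n)^{\beta/(2-\beta)}}\Big\}^{1/(2\rho)},$$
up to logarithms.

The proof of (c) also works when $Q$ is the uniform mixture of the sources. For $K=2$ and $\beta=\Delta=1$, domain labels then improve the rate from $\sqrt{d/n}$ to $O(d\ln n/n)$ on the pooled training distribution itself.

## 6. Discussion

**Invariance and DomainBed.** In the instances behind Theorem 5.6(c), the pooled sample cannot separate two candidates. The wrong one can be improved locally within every source, and these improvements cancel in the pool. Choosing the candidate that no source can improve is an application of the invariance principle. Remark 5.7 says that this improves the worst-case rate only when ties are wide and samples are large relative to both $d$ and $K$. Below the threshold, no learner improves on the worst-case rate of ERM by more than logarithmic factors. Whether a particular benchmark lies there is an empirical question.

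**Scope.** We assume an exactly shared minimizer, so we do not cover the case $\alpha_i>0$ of Zou et al. For $K\gg d$, the matching upper bound uses known parameters, and the results in §2.2 limit what can be done without them. Algorithm 1 is not claimed to be efficient. We do not know whether the Bernstein constant in Theorem 4.3 must grow with $K$.

## 7. Conclusion

Under a shared optimum, the rate of OOD generalization for linear classifiers is governed by the two constraints in (1), and the same is true for VC classes of infinite Littlestone dimension under the conditions of Theorem 4.3. The tie diameter interpolates between the pooled rate and the best-single-source rate. For equally informative sources, it also determines when ERM is nearly optimal.

## References

Alon, N., Livni, R., Malliaris, M., and Moran, S. Private PAC learning implies finite Littlestone dimension. *STOC*, 2019.

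Arjovsky, M., Bottou, L., Gulrajani, I., and Lopez-Paz, D. Invariant risk minimization. arXiv:1907.02893, 2019.

Audibert, J.-Y. and Catoni, O. Robust linear least squares regression. *Ann. Statist.*, 2011.

Catoni, O. *PAC-Bayesian Supervised Classification*. IMS, 2007.

D'Amour, A. et al. Underspecification presents challenges for credibility in modern machine learning. *JMLR*, 2022.

Gulrajani, I. and Lopez-Paz, D. In search of lost domain generalization. *ICLR*, 2021.

Han, Y. and Niles-Weed, J. Approximate independence of permutation mixtures. arXiv:2408.09341, 2024.

Hanashiro, R., Shetty, A., and Jaillet, P. Is multi-distribution learning as easy as PAC learning: Sharp rates with bounded label noise. arXiv:2602.21039, 2026.

Hanneke, S. and Kpotufe, S. On the value of target data in transfer learning. *NeurIPS*, 2019.

Hanneke, S. and Kpotufe, S. A no-free-lunch theorem for multitask learning. *Ann. Statist.*, 2022.

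Hanneke, S. and Kpotufe, S. Help me help you: The aggregate value of source and target data in transfer learning. arXiv:2408.16189, 2024.

Hanneke, S. and Xu, M. When more data doesn't help: Limits of adaptation in multitask learning. *ICML*, 2026.

Ingster, Y. and Suslina, I. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

Koltchinskii, V. Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.*, 2006.

Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

Mehta, N. and Williamson, R. From stochastic mixability to fast rates. *NeurIPS*, 2014.

Simon, P. *A Guide to NIP Theories*. Cambridge University Press, 2015.

Špalek, R. A dual polynomial for OR. arXiv:0803.4516, 2008.

Sun, H., Chzhen, E., Ganassali, L., and Stoltz, G. A general condition for fast rates in multi-group learning. arXiv:2610.26198, 2026.

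Zou, X., Gong, X., and Liu, W. Generalization bounds for out-of-distribution generalization. *ICML*, 2026.

## A. Proofs of the Lower Bounds

### A.1. The Common Construction

We describe a finitely supported distribution by giving each point a *mass* $p$, a *default label*, and a *cost* $z\in[-p,p]$. The point receives its default label with probability $(1+z/p)/2$. A classifier *flips* the point if it predicts the other label. Its risk equals the risk of the default labeling plus the total cost of the points it flips.

**Definition A.1** (Frame). A *block* consists of $q\ge2$ *anchors*, three points $u,w,v$, and two sets $W_0,W_3$ called *wings*. All these points are distinct, and anchors and wing points have default labels. A hypothesis is *regular* on the block if it flips no anchor. We require:

- Every regular hypothesis labels $(u,w,v)$ by one of $(-,-,-)$, $(+,-,-)$, $(+,+,-)$, $(+,+,+)$. These are *levels* $0,1,2,3$. Levels 1 and 2 occur.
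- A regular hypothesis flips points of $W_\ell$ only if it is at level $\ell$.

A *frame* consists of $B$ disjoint blocks with the same $q$, such that the patterns of $\mathcal H$ on different blocks can be combined freely.

Fix a frame, $t\in(0,1]^K$ and $\kappa\ge1$. Put
$$r_i=\frac{t_i^{\beta_i}}{32q},\qquad g_i=\frac{t_i}{128q\kappa},\qquad m_i=\frac{\max\{t_i^{\beta_i},\Delta_i\}}8.$$
Then $4\kappa g_i\le r_i$. Call source $i$ *tied* if $\Delta_i\ge t_i^{\beta_i}$.

A *loading* of a wing for source $i$ gives masses and costs to finitely many of its points. The total mass must be at most $1/16$, and the negative costs must sum to at least $-r_i$. Write $\operatorname{mass}(h)$ and $\operatorname{cost}(h)$ for the totals over the wing points that $h$ flips. Every regular $h$ must satisfy one of:

- **(L1)** $\operatorname{cost}(h)=-2g_i$ and $\operatorname{mass}(h)\le r_i$;
- **(L2)** $\operatorname{cost}(h)\ge0$ and $\operatorname{mass}(h)\le2r_i+2\operatorname{cost}(h)$.

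The loading is *open* if (L1) occurs for some regular $h$, and *closed* otherwise.

Fix $\sigma\in\{\pm1\}^B$. All distributions give each block probability $1/B$. Masses, costs and block excess risks below are conditional on the block.

**Construction of $P_i$.** In block $b$, the points $(u,w,v)$ have default labels $(+,-\sigma_b,-)$, masses $(r_i,m_i,r_i)$, and cost $g_i$ each. An untied source has no mass on the wings. A tied source has an open loading on $W_3$ and a closed one on $W_0$ if $\sigma_b=+1$, and the reverse if $\sigma_b=-1$. The anchors share the remaining mass, which is at least $1/2$, equally, and always receive their default labels.

**Construction of $Q$.** Put $\gamma=\Psi(g)/(3(q+3))$, where $g=(g_1,\dots,g_K)$. In block $b$, the target is uniform on the anchors and $u,w,v$. Each anchor has cost $3\gamma$. The points $(u,w,v)$ have default labels $(\sigma_b,-\sigma_b,\sigma_b)$ and cost $\gamma$ each.

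**Lemma A.2.** *If $C\ge34q\kappa$, every such tuple belongs to $\mathcal M$.*

*Proof.* Consider one block with $\sigma_b=+1$, the other case being symmetric, and omit the index $i$. Measure risk relative to a regular hypothesis at level 1. An irregular hypothesis pays at least $1/(2q)-2r\ge1/(4q)\ge g$. A regular hypothesis pays
$$g+\operatorname{cost}(h),\qquad0,\qquad g,\qquad2g+\operatorname{cost}(h)$$
at levels $0,1,2,3$ respectively. The first value is at least $g$ because $W_0$ is closed or has no mass. So the minimizers are the regular hypotheses at level 1 and, for a tied source, those at level 3 that satisfy (L1).

*Tie diameter.* It is zero for an untied source. For a tied source it is at most $m+3r\le\Delta$.

*RBCC.* Let $h$ have block excess risk $E>0$. If $h$ is irregular, its distance to any minimizer is at most $1\le4qE$. Suppose it is regular, so that $E\ge g$.

For an untied source, its distance to level 1 is at most $m+r\le t^\beta/4$. For a tied source, there is a minimizer with the same label at $w$. By (L1) and (L2), the distance to it is at most $3r+2E$. In both cases the distance is at most
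$$t^\beta/4+2E\le32q\kappa\,g^\beta+2E\le34q\kappa\,E^\beta.$$
Minimizers can be chosen separately in each block. Averaging over blocks gives the tie diameter bound and, by Jensen's inequality, the RBCC.

*Target.* Suppose a classifier flips $j$ anchors and disagrees with $(+,-,+)$ at $k$ of the points $u,w,v$. Its target cost is $\gamma(3j+k)$. Regular hypotheses have $k=1$ at levels 1 and 3, and $k=2$ at levels 0 and 2. Thus its block excess risk is
$$\gamma(3j+k-1).\tag{5}$$
In particular, level 1 minimizes the target risk and every source risk.

For $h\in\mathcal H$, the quantity (5) is at most $\Psi(g)$. It is positive only if $h$ is irregular or at level 0 or 2, and then the block excess risk in every source $i$ is at least $g_i$. If this happens in a fraction $\theta$ of the blocks, then
$$\mathcal E_Q(h)\le\theta\Psi(g)\le\Psi(\theta g)\le\Psi(\varepsilon(h)).\qquad\square$$

Now draw $\sigma$ uniformly. Given $\sigma$, draw the loadings independently across sources and blocks, with those in block $b$ depending only on $\sigma_b$. Condition on all choices outside block $b$, and let $\mathbb P_\pm$ be the law of the learner's input given $\sigma_b=\pm1$.

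**Lemma A.3.** *If $C\ge34q\kappa$ and $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le1/4$ for every block and every such conditioning, then every learner satisfies*
$$\sup_{\mathcal M}\mathbb E\,\mathcal E_Q(\hat h)\ge\frac\gamma8\ge\frac{c\,\Psi(t)}{q^2\kappa}.$$

*Proof.* Let $k\in\{0,1,2,3\}$ count the disagreements of $\hat h$ with $(+,-,+)$ in block $b$. By (5), its block excess risk is at least $\gamma(k-1)$ if $\sigma_b=+1$, and at least $\gamma(2-k)$ otherwise. This also holds for improper classifiers. The conditional expectation is therefore at least
$$\tfrac\gamma2(1+\mathbb E_+k-\mathbb E_-k)\ge\tfrac\gamma2(1-3\,\mathrm{TV})\ge\gamma/8.$$
Average over blocks and use $\Psi(g)\ge\Psi(t)/(128q\kappa)$. $\square$

Changing $\sigma_b$ reverses the bias at $w$ and exchanges the roles of the wings. We bound the two changes separately.

**Lemma A.4.** *If $I(t)\le B$, reversing the bias at $w$ in one block of all sources changes the law of the samples by at most $1/20$ in total variation.*

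*Proof.* By convexity of total variation, we may fix the loadings. Compare either law with the one in which $w$ has a fair label. Since $m_i\ge(t_i^{\beta_i}+\Delta_i)/16$ and $g_i\le t_i/128$,
$$1+\chi^2=\prod_i\Big(1+\frac{g_i^2}{m_iB}\Big)^{n_i}\le\exp\Big(\frac{I(t)}{1024B}\Big).$$
The triangle inequality gives $\mathrm{TV}\le\sqrt{e^{1/1024}-1}<1/20$. $\square$

For $t\in F(B)$, it thus suffices to show that exchanging the wings costs at most $1/5$ in total variation. Requiring $t_i>0$ loses nothing: shrink $t$ slightly, increase its zero coordinates by a small amount, and use continuity.

### A.2. Proof of Theorem 4.2

**The frame.** Let $B=\lfloor d/3\rfloor\ge d/5$. Each block uses three separate coordinates, in which a planar point $(x,y)$ is embedded as $(x,y,1)$. Patterns on different blocks then combine freely.

The $q=4$ anchors are $(\pm1,2)$, labeled $+$, and $(\pm1,-2)$, labeled $-$. A regular hypothesis has a positive coefficient of $y$. It therefore predicts $+$ exactly when $y\ge sx+y_0$, for some $s,y_0$ with
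$$-2<y_0\pm s\le2.$$
Take $u=(0,\frac12)$, $w=(0,0)$ and $v=(0,-\frac12)$. Let
$$W_0=\{(x,1+x^2):0<x\le\tfrac12\},\qquad W_3=\{(x,-1-x^2):0<x\le\tfrac12\},$$
with default labels $+$ and $-$ respectively.

If a regular hypothesis flips $(x,1+x^2)$, then $1+x^2<sx+y_0\le(2-y_0)x+y_0$. Hence $y_0>1-x\ge\frac12$, which is level 0. If it flips $(x,-1-x^2)$, then $-1-x^2\ge sx+y_0>(-2-y_0)x+y_0$. Hence $y_0<-\frac12$, which is level 3. So this is a frame.

By convexity, the points flipped in a wing form an arc. Any point of a finite subset of a wing can be flipped alone by a regular hypothesis. For $W_0$, take $s=2x$ and $y_0$ slightly above $1-x^2$. For $W_3$, take $s=-2x$ and $y_0=-1+x^2$.

**The loadings.** Take $\kappa=1$ and $t\in F(B)$. For a tied source put $M_i=\lfloor t_i^{-\beta_i}\rfloor\ge t_i^{-\beta_i}/2$. On each wing place $2M_i$ points of mass $r_i$, alternately called *free points* and *guards*. Guards have cost $r_i$ and free points have cost zero. In the open wing, one uniformly chosen free point has cost $-2g_i$ instead.

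An arc without guards contains at most one loaded point. An arc with $j\ge1$ guards has mass at most $(2j+1)r_i$ and cost at least $jr_i-2g_i\ge0$, so it satisfies (L2). These are therefore loadings of the required types.

**Exchanging the wings.** Use as reference the law in which every free point of block $b$ has cost zero. Planting point $J$ in source $i$ gives density $1+\phi_J$. The functions $\phi_J$ have mean zero, disjoint supports, and squared norm $4g_i^2/(r_iB)$. Put
$$z_i=\frac{4n_ig_i^2}{r_iB}=\frac{n_it_i^{2-\beta_i}}{512B}\le1.$$
Two independent choices of $J$ coincide with probability $1/M_i$. The mixture over planted points therefore satisfies
$$
1+\chi^2\le\prod_{i\text{ tied}}\Big(1+\frac{e^{z_i}-1}{M_i}\Big)\le\exp\Big(\sum_i4z_it_i^{\beta_i}\Big)=\exp\Big(\frac{\sum_in_it_i^2}{128B}\Big)\le e^{1/64},
$$
because $\sum_in_it_i^2\le2I(t)\le2B$. This holds whichever wing is open. Exchanging the wings thus costs at most $\sqrt{e^{1/64}-1}<1/5$.

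Since $34q\kappa=136\le C$, Lemma A.3 applies. Taking the supremum over $t$ and using (4) gives $\mathfrak R\ge c\,\Phi(B)\ge c\,\Phi(d)/5$. $\square$

Zou et al. also impose the RBCC on $Q$. To meet it, reduce the mass of each target point to its cost and move the remaining mass to the origin, with label $+$. Excess risks in $\mathcal H$ are unchanged, and those of other classifiers do not decrease. A block now has mass $15\gamma$ away from the origin, and any positive block excess risk is at least $\gamma$. So $Q$ satisfies the RBCC with parameters $(1,15)$.

### A.3. Proof of Theorem 4.3

**Lemma A.5** (Isolating Thresholds). *Let $\mathcal H$ have finite VC dimension and infinite Littlestone dimension. There is $q\ge2$ such that, for every $T$, there are $q$ labeled anchors and $T$ further points with the following property. The hypotheses consistent with the anchors realize exactly the threshold patterns on the $T$ points.*

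*Proof.* Start with arbitrarily long sequences on which all threshold patterns are realized. Color each increasing tuple by the set of patterns that $\mathcal H$ realizes on it. Repeated use of Ramsey's theorem gives, for every $\ell$, a subsequence of length $\ell$ in which all increasing $k$-tuples have the same color, for each $k\le\ell$.

There are finitely many colors for each $k$. A diagonal argument therefore gives a set $\mathcal L$ of finite sign words with this property: for every $\ell$, there is a sequence of $\ell$ points such that the patterns on each of its increasing $k$-tuples are exactly the words of length $k$ in $\mathcal L$. It follows that:

1. $\mathcal L$ is closed under deleting letters and contains all threshold patterns.
2. At any position of a word in $\mathcal L$, some letter can be inserted without leaving $\mathcal L$.
3. No word in $\mathcal L$ has $2d+2$ runs of equal signs. Otherwise every word of length $d+1$ would be a subsequence of it, and $d+1$ points would be shattered.

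Let $R_k$ be the largest number of runs in a word of $\mathcal L$ with at least $k$ letters of each sign. This sequence is nonincreasing and lies in $[2,2d+1]$. So it equals a constant $R$ for all $k\ge k_0$, where $k_0\ge1$.

Call a run *long* if its length is at least $T+k_0$. Choose a word with $R$ runs and at least $R(T+k_0)$ letters of each sign. It has a long run of each sign. Insert $2(T+k_0)$ letters at every boundary between runs. The number of runs cannot increase, so afterwards at least one of any two adjacent runs is long.

If no two adjacent runs were both long, long and short runs would alternate, and all long runs would have one sign. Hence two adjacent runs are long, say with signs $s$ and $-s$.

Keep $k_0$ letters from each of these two runs and one letter from every other run. These $q=R-2+2k_0$ letters are the anchor labels. Put $T$ further positions between the two distinguished runs. Every filling $s^k(-s)^{T-k}$ gives a word in $\mathcal L$, by deletion. Every other filling gives more than $R$ runs and is excluded. Realize these $q+T$ positions by points, and reverse their order if $s=-1$. $\square$

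**Lemma A.6** (Moment Matching). *For every integer $\tau\ge1$, there are probability measures $\pi_0$ on $[0,\tau^2]$ and $\pi_1$ on $\{-1\}\cup[0,\tau^2]$ with equal moments up to order $\tau$ and with $\pi_1(\{-1\})\ge1/7$.*

*Proof.* Lagrange interpolation gives $f(-1)=\sum_{k=0}^\tau a_kf(k^2)$ for every polynomial $f$ of degree at most $\tau$, where
$$|a_k|=\prod_{0\le j\le\tau,\ j\ne k}\frac{1+j^2}{|k^2-j^2|}.$$
We have $\prod_{j\ge1}(1+j^{-2})=\sinh(\pi)/\pi<4$, so $|a_0|\le4$. For $k\ge1$, the product of the denominators is $(\tau-k)!(\tau+k)!/2\ge(\tau!)^2/2$, so $|a_k|\le8/(1+k^2)$. Since $\sum_{k\ge1}(1+k^2)^{-1}<9/8$, we get $\sum_k|a_k|\le13$.

Also $\sum_ka_k=1$, so $Z=\sum_ka_k^+\le7$. Take
$$\pi_0=Z^{-1}\sum_ka_k^+\delta_{k^2},\qquad\pi_1=Z^{-1}\Big(\delta_{-1}+\sum_ka_k^-\delta_{k^2}\Big).\qquad\square$$

**Path frames.** Apply Lemma A.5 with $T=4M+3$. Let $u,w,v$ be the three middle points. The preceding $2M$ points form $W_0$, with default label $+$, and the following $2M$ points form $W_3$, with default label $-$. This is a frame with $B=1$.

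Number each wing outwards from the middle, so that a regular hypothesis flips an initial segment. For $\mu\in(\{-1\}\cup[0,\infty))^M$, give every wing point mass $r_i/(2M)$. Give points $2k-1$ and $2k$ the costs $2g_i\mu_k$ and $-2g_i\mu_k$. These costs are valid if $M\max_k|\mu_k|\le\kappa$.

Every initial segment has cost $0$ or $2g_i\mu_k$ for some $k$, and mass at most $r_i$. So this is a loading, and it is open exactly when some $\mu_k=-1$.

*Proof of Theorem 4.3.* Take $t\in F(1)$ and
$$\tau=\lceil2\log_2(20K)\rceil,\qquad M=\lceil7\ln(20K)\rceil,\qquad\kappa=M\tau^2\le c\ln^3(2K).$$
For each tied source, draw the closed wing's parameters from $\pi_0^{\otimes M}$. Draw the open wing's parameters from $\pi_1^{\otimes M}$, conditioned on some coordinate being $-1$. Removing this conditioning changes one source's law by at most $(6/7)^M\le1/(20K)$ in total variation.

Fix a tied source and omit its index. Let $\mu\in\mathbb R^{2M}$ list the parameters of both wings. Relative to $\mu=0$, one example has density $1+\sum_k\mu_k\phi_k$. The $\phi_k$ have mean zero, disjoint supports, and squared norm $\zeta=16Mg^2/r$. The likelihood ratios of the sample under $\mu$ and $\mu'$ therefore have inner product $(1+\zeta\langle\mu,\mu'\rangle)^n$. Moreover,
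$$n\zeta|\langle\mu,\mu'\rangle|\le2n\zeta M\tau^4=\frac{nt^{2-\beta}}{16q}\le1.$$

The signed measure $\nu=\pi_0^{\otimes M}\otimes\pi_1^{\otimes M}-\pi_1^{\otimes M}\otimes\pi_0^{\otimes M}$ has absolute mass at most 2 and annihilates all polynomials of degree at most $\tau$. By the binomial theorem, the squared $L^2$ distance between the two mixture likelihood ratios is
$$\iint(1+\zeta\langle\mu,\mu'\rangle)^n\,d\nu(\mu)\,d\nu(\mu')\le4\sum_{j>\tau}\frac1{j!}\le8\cdot2^{-\tau}.$$
Their total variation distance is thus at most $\sqrt2/(20K)$.

Restoring the conditioning on both sides and summing over sources, exchanging the wings costs at most $(2+\sqrt2)/20<1/5$. Lemma A.3 gives $\mathfrak R\ge c\,\Phi(1)/(q^2\kappa)$ whenever $C\ge34q\kappa$. Finally, $\Phi(1)\ge\Phi(d)/d$ by (4). $\square$

### A.4. Proof of Theorem 5.6(c)

The next lemma is a rank-one form of a bound of Han & Niles-Weed (2024). We include a proof.

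**Lemma A.7.** *Let $N$ independent observations have densities $1+x_j\phi$ with respect to $\bar P$, where $\sum_jx_j=0$, $\sum_jx_j^2=N$, $\int\phi\,d\bar P=0$ and $\xi=\int\phi^2d\bar P\le1/64$. After a uniform random permutation, their law is within $1/20$ of $\bar P^N$ in total variation.*

*Proof.* Let $S_k$ be the coefficient of $z^k$ in $\prod_j(1+zx_j)$, so $S_1=0$. The likelihood ratio of the permuted observations $Z_1,\dots,Z_N$ is
$$\sum_{U\subseteq[N]}S_{|U|}\binom N{|U|}^{-1}\prod_{j\in U}\phi(Z_j).$$
By orthogonality, $\chi^2=\sum_{k=2}^N\xi^kS_k^2/\binom Nk$.

For complex $z$ with $|z|^2=k/N$, we have $\prod_j|1+zx_j|^2\le\exp\sum_j(2x_j\operatorname{Re}z+x_j^2|z|^2)=e^k$. Cauchy's estimate gives $S_k^2\le e^k(N/k)^k\le e^k\binom Nk$. Hence $\chi^2\le\sum_{k\ge2}(e/64)^k<1/100$. $\square$

Use a path frame with $M=2$ and $\kappa=4$. For a general class, Lemma A.5 supplies one with $B=1$. For linear classifiers, use $B=\lfloor d/3\rfloor$ blocks of points $(x,1,0)$ with $0\le x\le1$. The anchors are $x=0$, labeled $+$, and $x=1$, labeled $-$. Then $q=2$ and $34q\kappa=272\le C$.

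Set every $t_i=(B/d)\varepsilon_{\rm pool}$. The definition of $\varepsilon_{\rm pool}$ and the scaling behind (4) give $I(t)\le B$. If the sources are untied, Lemmas A.3 and A.4 finish the proof.

Otherwise put $K_1=\lceil K/2\rceil$ and $K_2=\lfloor K/2\rfloor$. All closed wings have $\mu=0$. On the open wings, $K_1$ sources use $\mu=(-1,K_2/K_1)$ and the other $K_2$ use $\mu=(K_1/K_2,-1)$. All entries have absolute value at most 2, so these loadings are valid.

The two vectors are proportional and average to zero over the sources. Thus the mixture $\bar P_\sigma=K^{-1}\sum_iP_i$ has fair labels on both wings, and the densities of the $P_i$ have the form in Lemma A.7. Each $P_i$ differs from $\bar P_\sigma$ only on a set of mass $r$ with fair labels under $\bar P_\sigma$, so $\xi\le\max_i\chi^2(P_i\|\bar P_\sigma)\le r\le1/64$.

A domain-blind learner may be given the randomly permuted sample. Changing $\sigma_b$ changes $\bar P_\sigma$ only at $w$. Lemmas A.4 and A.7 therefore give $\mathrm{TV}(\mathbb P_+,\mathbb P_-)\le3/20$. Lemma A.3 yields the lower bound $c\,(B/d)\,\psi(\varepsilon_{\rm pool})/q^2$. $\square$

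For Remark 5.7, take $Q=\bar P_\sigma$ and $\Psi(\varepsilon)=K^{-1}\sum_i\varepsilon_i$. All costs of $\bar P_\sigma$ are nonnegative, so any classifier pays at least $g$ in each block where it mislabels $w$. The same total variation bound gives expected excess risk at least $3g/8$.

## B. Proofs of the Upper Bounds

*Proof of Lemma 5.1.* We first prove a symmetrization inequality. Let $Z_1,\dots,Z_N$ be independent, with an independent copy $Z'_1,\dots,Z'_N$. Consider a family of tuples $f=(f_1,\dots,f_N)$ of uniformly bounded functions, taking at most $\Pi$ different value patterns on any double sample. Write $f_j=f_j(Z_j)$ and $f'_j=f_j(Z'_j)$. Jensen's inequality gives
$$
\mathbb E\sup_f\exp\sum_j\big(f_j-\mathbb Ef_j-f_j^2-\mathbb Ef_j^2\big)\le\mathbb E\sup_f\exp\sum_j\big(f_j-f'_j-f_j^2-f_j'^2\big)\le\Pi.
$$
For the last step, swap each pair $(Z_j,Z'_j)$ at random, bound the supremum by the sum over patterns, and use $\cosh(x-y)\le e^{x^2+y^2}$. By Markov's inequality, with probability at least $1-\delta$ the sum in the first exponent is at most $\ln(\Pi/\delta)$ for all $f$.

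For $h,h'\in\mathcal H$ and $\lambda\in\Lambda$, put
$$U=\sum_in_i\lambda_i\big(R_{P_i}(h)-R_{P_i}(h')\big),\qquad V=\sum_in_i\lambda_i^2P_i(h\ne h'),$$
and let $\hat U,\hat V$ be their empirical versions. The loss difference $G$ of $h$ and $h'$ satisfies $G^2=\mathbb 1[h\ne h']$. Apply the inequality to the functions $\pm\lambda_iG$ and $\pm\lambda_i^2G^2$ on examples from source $i$. Sauer's lemma gives $\Pi\le4|\Lambda|(2N+1)^{2d}$. Since $\lambda_i\le1/2$, we obtain, simultaneously for all $h,h',\lambda$,
$$|\hat U-U|\le\hat V+V+A,\qquad|\hat V-V|\le(\hat V+V)/4+A.$$
The second inequality gives $V\le(5\hat V+4A)/3$ and $\hat V\le(5V+4A)/3$. As $W_\lambda=\hat U-3\hat V$, it follows that
$$U-8V-7A\le W_\lambda(h,h')\le U+3A.\tag{6}$$
For $h=h^*$ we have $U\le0$, so the objective of Algorithm 1 is at most $3A$ at $h^*$. It is then at most $3A$ at $\hat h$, and the left side of (6) proves the lemma. $\square$

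**Choosing the weights.** Let $0<x\le1$ and $y\ge x$. The function $\lambda x-8\lambda^2y$ has maximum $x^2/(32y)$, attained at $\lambda_0=x/(16y)\le1/16$. On $[\lambda_0/2,\lambda_0]$ it is at least three quarters of this maximum. If $\lambda_0<2^{-L}$, the maximum is at most $1/N$. Hence some $\lambda\in D$ satisfies
$$\frac{x^2}{32y}\le\frac43(\lambda x-8\lambda^2y)+\frac1N.\tag{7}$$

Work on the event of Lemma 5.1. Write $\varepsilon=\varepsilon(\hat h)$ and $a=448CA$. Note that $40A/3+1\le14A$, because $A\ge2$. Coordinates with $\varepsilon_i=0$ receive weight zero whenever (7) is used.

First suppose $\Lambda\supseteq\Lambda_1$. Use a weight vector supported on $i$ and take the infimum of $P_i(\hat h\ne h')$ over $h'\in\mathcal H_{P_i}$. The RBCC and (7), with $y=C\varepsilon_i^{\beta_i}$, give
$$n_i\varepsilon_i^{2-\beta_i}\le a\qquad\text{for all }i.\tag{8}$$

Next take $h'=h^*$. The triangle inequality gives $P_i(\hat h\ne h^*)\le C(\varepsilon_i^{\beta_i}+\Delta_i)$. Therefore
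$$
\Gamma(\lambda,\varepsilon):=\sum_in_i\big[\lambda_i\varepsilon_i-8C\lambda_i^2(\varepsilon_i^{\beta_i}+\Delta_i)\big]\le10A\qquad\text{for all }\lambda\in\Lambda.\tag{9}
$$

*Proof of Theorem 5.4.* Since $\Lambda=D^K$, we can apply (7) separately in each coordinate of (9). This gives $I(\varepsilon)\le a$. With (8), we conclude that $\varepsilon\in F(a)$. By (4),
$$\mathcal E_Q(\hat h)\le\Phi(a)\le(a/d)\,\Phi(d).$$
Take $\delta=1/(2N)$, so that we may choose $A\le c(d+K)\ln(2N)$. The vector $(1/N,\dots,1/N)$ belongs to $F(d)$. The failure event therefore contributes at most $\delta\,\Psi(1,\dots,1)\le\Phi(d)$ to the expectation. $\square$

*Proof of Theorem 5.2.* Take $\delta=1/(2N)$ and $A=2d\ln(2N+1)+\ln(4(KL+2)/\delta)$. This does not depend on $\lambda^*$, and $A\le cd\ln(2N)$ because $K\le N$.

Let $S$ be the closure of the set of vectors in $[0,1]^K$ that satisfy (8) and have $\Psi(\varepsilon)>\Phi(a)$. It is compact, and it is convex because $\Psi$ is concave. By the definition of $\Phi$ and the continuity of $I$, we have $I\ge a$ on $S$.

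If $S$ is empty, choose any $\lambda^*$. Otherwise, note that $\Gamma$ is continuous, concave in $\lambda$ and convex in $\varepsilon$. The minimax theorem for such functions on compact convex sets gives
$$
\max_{\lambda\in[0,1/2]^K}\min_{\varepsilon\in S}\Gamma(\lambda,\varepsilon)=\min_{\varepsilon\in S}\max_{\lambda\in[0,1/2]^K}\Gamma(\lambda,\varepsilon)=\min_{\varepsilon\in S}\frac{I(\varepsilon)}{32C}\ge14A.
$$
Let $\lambda^*$ attain the maximum. By (9), $\varepsilon(\hat h)\notin S$. Since $\varepsilon(\hat h)$ satisfies (8), it follows that $\Psi(\varepsilon(\hat h))\le\Phi(a)$. The bound in expectation follows as in the preceding proof. $\square$

*Proof of Theorem 5.6(a) and (b).* For $\varepsilon\in[0,1]^K$, let $\bar\varepsilon$ be the mean of its coordinates. Symmetry and concavity give $\Psi(\varepsilon)\le\psi(\bar\varepsilon)$. Also, for $a\ge d$ and $x\in[0,1]$,
$$Nx^2\le a(x^\beta+\Delta)\quad\Longrightarrow\quad x\le(2a/d)\,\varepsilon_{\rm pool}.\tag{10}$$

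For (a), the constant vector with entries $\min\{\varepsilon_{\rm one},\varepsilon_{\rm pool}\}$ belongs to $F(d)$, which gives the lower bound. Conversely, let $\varepsilon\in F(d)$. Then $\bar\varepsilon\le\varepsilon_{\rm one}$. The Cauchy–Schwarz and Jensen inequalities give $N\bar\varepsilon^2\le I(\varepsilon)(\bar\varepsilon^\beta+\Delta)$. By (10), $\bar\varepsilon\le2\varepsilon_{\rm pool}$, and the upper bound follows from Definition 3.3.

For (b), use (6) with $\Lambda=\{(\lambda,\dots,\lambda):\lambda\in D\}$ and $\delta=1/(2N)$, so that $A\le cd\ln(2N)$. A pooled empirical minimizer $\hat h$ has $W_\lambda(\hat h,h^*)\le0$ for all these weights. With $\varepsilon=\varepsilon(\hat h)$, Jensen's inequality gives
$$N\big[\lambda\bar\varepsilon-8C\lambda^2(\bar\varepsilon^\beta+\Delta)\big]\le7A\qquad\text{for all }\lambda\in D.$$
By (7), $N\bar\varepsilon^2\le a(\bar\varepsilon^\beta+\Delta)$ with $a=448CA$. Then (10) gives $\mathcal E_Q(\hat h)\le(2a/d)\,\psi(\varepsilon_{\rm pool})$. The failure event contributes at most $\delta\psi(1)\le\psi(\varepsilon_{\rm pool})$. $\square$

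## C. Discussions about the Proof Techniques

### C.1. The Lower Bound

In the minimax constructions of Hanneke & Kpotufe (2022) and Zou et al. (2026), all informative sources favor the correct label at the same points, so their information adds up. Our construction gives each source a separate hidden minimizer. The guards, or the paired costs along a path, keep the RBCC valid for every hypothesis in the class.

The surrounding tools are known. Lemma A.3 is Assouad's argument. The calculation in §A.2 is the second-moment method of Ingster & Suslina (2003). Moment matching follows Lepski et al. (1999), and the use of square nodes in Lemma A.6 comes from Špalek (2008). Lemma A.5 uses indiscernible sequences and bounded alternation, which are standard in model theory (Simon, 2015).

### C.2. The Upper Bound

Variance-corrected pairwise comparisons and min-max estimators appear in Catoni (2007) and Audibert & Catoni (2011). Intersections of confidence sets for different domains appear in Hanneke & Kpotufe (2019; 2024), Hanneke & Xu (2026) and Zou et al. (2026). Our argument uses a different rival for each source in (8) and the shared rival in (9). Convex duality then shows that one pooled weight vector suffices for any concave transfer function, however large $K$ is.
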